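# UNAVOIDABLE PROJECTIONS OF NEARLY ORTHOGONAL DATA

Claude

*Autonomous unpublished manuscript*

Take $n$ nonrandom points in $p$ dimensions, with $p/n\to\eta\in(0,1)$. Suppose that, after sphering, most points have nearly the same length and are nearly orthogonal to all the others. Then every distribution whose normal probability plot has a slope with squared coefficient of variation at most $\eta/(1-\eta)$ is, up to location and scale, a limit of projections of the data. The constant is best possible.

*Key words and phrases.* Projection pursuit, hat matrix, leverage, probability plots, martingales.

**1. Introduction.** Diaconis and Freedman (1984) showed that two conditions on lengths and inner products force most projections of a data set to be nearly Gaussian. No sampling model is involved. This gives a reason to search for the exceptional, non-Gaussian projections. We ask whether conditions of the same kind also force particular exceptions to exist. A picture forced in this way says nothing further about the data, however structured it looks.

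Earlier work on the possible exceptions concerns random data. Figure 1 of Diaconis and Freedman shows clusters found in normal samples of 50 points in 10 dimensions. Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022) bound the set of limiting projections of a normal sample. Montanari and Zhou (2024) reach a large family of such limits by a message passing algorithm, and Huang, Sellke and Sun (2026) study the corresponding algorithmic threshold. We show that the martingale laws of Montanari and Zhou appear in every data set which satisfies two conditions on its hat matrix.

Let $x_1,\dots,x_n$ be vectors in $\mathbb R^p$ with sum zero. Let $\mathcal E\subset\mathbb R^n$ be the space of vectors $(\gamma\cdot x_1,\dots,\gamma\cdot x_n)$, $\gamma\in\mathbb R^p$. The hat matrix $H=(h_{jk})$ is the orthogonal projection onto $\mathcal E$, and $h_j=h_{jj}$ is the leverage of $x_j$. For sphered data, that is, data with covariance matrix $I$, we have $h_{jk}=x_j\cdot x_k/n$.

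All limits are along a sequence of data sets with $n\to\infty$. Fix $0<\eta<1$. The conditions are that, for each $\varepsilon>0$,

$$(1/n)\,\mathrm{card}\{j:\ |h_j-\eta|>\varepsilon\}\to0,\tag{1.1}$$

$$(1/n)\,\mathrm{card}\{j:\ \max_{k\ne j}|h_{jk}|>\varepsilon\}\to0.\tag{1.2}$$

For sphered data, (1.1) amounts to $p/n\to\eta$ together with the length condition of Diaconis and Freedman. Their second condition asks that most pairs be nearly orthogonal. Condition (1.2) is stronger: most points must be nearly orthogonal to all the others. No rate is required.

Say that a law $F$ on $\mathbb R^d$ *appears* if one can choose $\gamma_1,\dots,\gamma_d$ for each data set so that the empirical distribution of the points $(\gamma_1\cdot x_j,\dots,\gamma_d\cdot x_j)$ tends to $F$ in the quadratic Wasserstein metric. This means weak convergence together with convergence of second moments. If the data are sphered and $F$ has covariance $I$, then $\gamma_i\cdot\gamma_k\to\delta_{ik}$, so the directions may be taken orthonormal.

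Let $Z$ be standard normal, with distribution function $\Phi$.

**THEOREM 1.1.** *Assume (1.1) and (1.2). Let $g$ be locally absolutely continuous, with $Eg(Z)=0$, $Eg(Z)^2=1$ and $Eg'(Z)^2<\infty$. If*

$$\{Eg'(Z)\}^2\ge(1-\eta)\,E\{g'(Z)^2\},\tag{1.3}$$

*then the law of $g(Z)$ appears. The assertion becomes false if $\eta$ in (1.3) is replaced by any larger number.*

For increasing $g$, the graph of $g$ is the normal probability plot of $g(Z)$. Condition (1.3) bounds the squared coefficient of variation of its slope by $\eta/(1-\eta)$.

For example, let $g(z)$ be $\Phi(az)$, standardized. Then (1.3) reads

$$\sqrt{1+2a^2}\,/\,(1+a^2)\ge1-\eta.\tag{1.4}$$

Taking $a=1$, the uniform distribution appears as soon as $\eta\ge1-\sqrt3/2\approx0.134$. At $\eta=1/5$, the ratio in the figure mentioned above, we may take $a^2=3/2$. The density is then U-shaped and unbounded at both ends.

Theorem 1.1 is a special case of a result which also covers scatter diagrams. Let $B$ be Brownian motion in $\mathbb R^d$. Let $\mathcal M_d(\eta)$ be the set of laws of $\int_0^1S_t\,dB_t$, where $S$ is a $d\times d$ matrix process, progressively measurable for the filtration of $B$, with $\int_0^1E\|S_t\|^2dt<\infty$ and

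$$(ES_t)(ES_t)^\top\succeq(1-\eta)\,E(S_tS_t^\top)\quad\text{for almost all }t.\tag{1.5}$$

Here $\succeq$ is the positive semidefinite order.

**THEOREM 1.2.** *Under (1.1) and (1.2), every law in $\mathcal M_d(\eta)$ appears.*

When leverages differ, a point's own leverage takes the place of $\eta$. Different groups of points can also be given different shapes in the same projection.

**THEOREM 1.3.** *Assume (1.2). Fix $a>0$ and $\eta_1,\dots,\eta_r\in(0,1)$. Partition the indices into groups $J_1,\dots,J_r$, each of size at least $an$. Suppose that, for each $l$ and each $\varepsilon>0$, all but $o(n)$ of the $j\in J_l$ have $\eta_l-\varepsilon\le h_j\le1-a$. Let $F_l\in\mathcal M_1(\eta_l)$ have variance 1. Then $\gamma$ can be chosen so that, for every $l$, the empirical distribution of $\gamma\cdot x_j/\sqrt{h_j}$, $j\in J_l$, tends weakly to $F_l$. (Put $0/0=0$.)*

The projections are constructed in Section 2. Section 3 verifies the conditions in examples. Section 4 shows that the constant is sharp, and that (1.2) cannot be weakened to near orthogonality of most pairs.

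REMARK 1. The class $\mathcal M_d(\eta)$ is not new. It is a form of the class reached in normal samples by the incremental stage of the algorithm of Montanari and Zhou (2024). For $d=1$, condition (1.5) says that $E(c_tS_t-1)^2\le\eta$ for some nonrandom $c_t$. Building a direction from many small increments goes back to Subag (2021) and Montanari (2019); see also El Alaoui and Sellke (2022). What is new here is that (1.1) and (1.2) suffice, and the extension to unequal leverages.

REMARK 2. The closest results for structured matrices are universality theorems for message passing. Dudeja, Lu and Sen (2023) and Wang, Zhong and Fan (2024) treat matrices conjugated by random signs or signed permutations, with off-diagonal entries at most $n^{-1/2+o(1)}$. Gorini, Jones, Kunisky and Pesenti (2026) treat deterministic matrices such as Hadamard and cosine transforms. Under (1.2) the entries may decay arbitrarily slowly, and our proof uses no expansion over graphs.

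**2. Proofs of Theorems 1.1–1.3.** The projection will be the endpoint of a random walk in $\mathcal E$. The walk is arranged so that its $n$ coordinates behave like independent martingales, although they satisfy $n-\dim\mathcal E$ linear equations. We first study one step, pretending that the past coordinates are independent. We then remove the pretence by Gaussian interpolation.

Throughout, "bounded" means bounded by a constant which does not depend on the data set, on indices, or on chance. Write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $A^{\circ k}$ for the entrywise $k$th power. If $\|A\|$ is bounded, so are $\|A^{\circ2}\|$ and $\|A^{\circ3}\|$, since their absolute row and column sums are bounded. Put

$$|A|_4=\Big(n^{-1}\sum_{j,k}A_{jk}^4\Big)^{1/4}.$$

Call a random matrix *negligible* if $\|A\|$ is bounded and $E|A|_4^4\to0$. Sums of negligible matrices are negligible, as are their products with bounded diagonal matrices. A matrix of bounded norm is negligible if $\|A\|_F^2=o(n)$, and in particular if its rank is $o(n)$.

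Let $D=\mathrm{diag}(h_j)$ and $N=H-D$. Since $\sum_kh_{jk}^2\le1$, condition (1.2) implies that $N$ is negligible. Let $v_j=h_j(1-h_j)$ and $V=\mathrm{diag}(v_j)$. From $H^2=H$,

$$N^2=V+N_2,\qquad (N_2)_{jk}=(1-h_j-h_k)N_{jk}.\tag{2.1}$$

So $N_2$ is negligible too.

The first lemma is a form of asymptotic freeness over the diagonal. Compare Anderson and Farrell (2014) and Au et al. (2021).

**LEMMA 2.1.** *Let $\omega_1,\dots,\omega_n$ be independent. Let $T_1,\dots,T_r$ be diagonal matrices whose $j$th entries are bounded functions of $\omega_j$ with mean zero. Let $A_0,\dots,A_r$ be nonrandom and negligible. Then $W=A_0T_1A_1\cdots T_rA_r$ is negligible.*

PROOF. A superscript $(j)$ means that $\omega_j$ has been replaced by an independent copy. Let $Y$ be a bounded function of the $\omega$'s with mean zero, and put $\Delta=\sum_j(Y^{(j)}-Y)^2$. The Efron–Stein inequality, applied to $Y$ and to $Y^2$, gives

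$$EY^2\le\tfrac12E\Delta,\qquad \mathrm{Var}(Y^2)\le2E(Y^2\Delta)\le\tfrac12EY^4+2E\Delta^2.$$

Hence

$$EY^4\le5E\Delta^2.\tag{2.2}$$

Now use induction on $r$, the case $r=0$ being given. Write $W=L_iT_iR_i$, where $L_i$ and $R_i$ are the products to the left and right of $T_i$. Each $L_i$ is negligible by induction. Resampling $\omega_j$ adds a bounded multiple of $e_je_j^\top$ to each $T_i$. Expand the product, and group terms by the first and last places where this addition is used:

$$W^{(j)}-W=\sum_{i\le i'}c_{ii'j}\,L_ie_je_j^\top R_{i'},\qquad c_{ii'j}\text{ bounded}.\tag{2.3}$$

Thus

$$\sum_j(W^{(j)}_{ab}-W_{ab})^2\le C\sum_{i,i'}(L_i^{\circ2}R_{i'}^{\circ2})_{ab}.$$

Also $\|L_i^{\circ2}R_{i'}^{\circ2}\|_F^2\le C\|L_i^{\circ2}\|_F^2=Cn|L_i|_4^4$. Apply (2.2) to each entry of $W-EW$ and sum:

$$E|W-EW|_4^4\le C\sum_iE|L_i|_4^4\to0.$$

It remains to treat $EW=A_0E(T_1R_1)$. Since $R_1^{(j)}$ is independent of $\omega_j$, row $j$ of $E(T_1R_1)$ equals

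$$E\{(T_1)_{jj}\,e_j^\top(R_1-R_1^{(j)})\}.$$

Apply (2.3) to $R_1$. The length of this row is at most $C\sum_{i\ge2}E|(L_i')_{jj}|$, where $L_i'=A_1T_2\cdots A_{i-1}$ is negligible by induction. Therefore $n^{-1}\|EW\|_F^2\le C\sum_{i\ge2}E|L_i'|_4^2\to0$. □

An operator on $(\mathbb R^d)^n$ is a $d\times d$ array of $n\times n$ matrices. Its $|\cdot|_4^4$ is the sum of those of the $d^2$ matrices. Let $H,D,N,V$ act on each of the $d$ coordinates separately. A block diagonal operator, which acts on the $j$th vector by a $d\times d$ matrix, is an array of diagonal matrices. So Lemma 2.1 applies to block diagonal $T_i$ as well.

**LEMMA 2.2.** *Assume (1.2). Let $T$ be block diagonal, with independent bounded blocks $t_j$ of mean zero. Suppose $v_jE(t_jt_j^\top)=I$ for all but $o(n)$ indices. Put $W_k=(NT)^kN$. Then $W_kW_l^\top-\delta_{kl}V$ is negligible for all fixed $k,l\ge0$.*

PROOF. By (2.1),

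$$W_kW_l^\top=(NT)^k(V+N_2)(T^\top N)^l.$$

The term with $N_2$ is negligible by Lemma 2.1. Consider the term with $V$. If $k=l=0$, it is $V$. If $k>l=0$, it is $W_{k-1}TV$, which is negligible because $W_{k-1}$ is. The case $l>k=0$ is the transpose.

If $k,l\ge1$, the term is $W_{k-1}(TVT^\top)W_{l-1}^\top$. Write $TVT^\top=I+T'+P$, where $T'=TVT^\top-E(TVT^\top)$ and $P$ has bounded norm and rank $o(n)$. The contribution of $T'$ is negligible by Lemma 2.1, and that of $P$ by its rank. What remains is $W_{k-1}W_{l-1}^\top$, and induction finishes the proof. □

Next consider functions of $n$ blocks of real variables, each block of a fixed size. Call $\Psi$ *tame* if it is bounded, twice continuously differentiable, and satisfies at every point

$$\max_{\alpha,\beta}|\partial_\alpha\partial_\beta\Psi|\le C/n,\qquad\sum_{\alpha,\beta}|\partial_\alpha\partial_\beta\Psi|\le C.\tag{2.4}$$

Here $\alpha,\beta$ run over all the variables. A tame function may depend on further parameters, provided the bounds are uniform in them.

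**LEMMA 2.3.** (a) *If $\Psi$ is tame, $\zeta$ is $N(0,\Sigma)$ and $\zeta'$ is $N(0,I)$, then*

$$|E\Psi(\zeta)-E\Psi(\zeta')|\le C|\Sigma-I|_4.$$

(b) *Let $W$ be a fixed polynomial in matrices of two kinds: constant matrices of bounded norm, and diagonal matrices whose $j$th entry is a $C^2$ function of block $j$, bounded along with its first two derivatives. Then $|W|_4^4$ is tame.*

PROOF. (a) By Gaussian integration by parts, the derivative of $E\Psi(\sqrt t\,\zeta+\sqrt{1-t}\,\zeta')$, with $\zeta,\zeta'$ independent, is $\frac12\sum_{\alpha,\beta}(\Sigma-I)_{\alpha\beta}E\,\partial_\alpha\partial_\beta\Psi$. By (2.4), the entries of the Hessian have $\ell_{4/3}$ norm at most $Cn^{-1/4}$. Use Hölder's inequality.

(b) A derivative of $W$ in block $j$ is a sum of boundedly many terms $Le_je_j^\top R$. A second derivative, in blocks $j$ and $k$, is a sum of terms $A_{jk}Le_je_k^\top R$, and of such terms with $j$ and $k$ exchanged. Here $L,A,R$ have bounded norm and do not depend on $j$ or $k$; when both derivatives fall on one factor, $A=I$. So $n$ times a second derivative of $|W|_4^4$ is a bounded combination of expressions of the forms

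$$A_{jk}\,(L^\top W^{\circ3}R^\top)_{jk}\qquad\text{and}\qquad\sum_{a,b}W_{ab}^2\,L_{aj}R_{jb}\,L'_{ak}R'_{kb}.$$

The first is a product of entries of two matrices of bounded norm. It is bounded, and its absolute sum over $j,k$ is $O(n)$.

The second is bounded because $\sum_a|L_{aj}L'_{ak}|$ and $\sum_b|R_{jb}R'_{kb}|$ are. Its absolute sum over $j,k$ is at most $C\sum_{a,b}W_{ab}^2=O(n)$, because $\sum_j|L_{aj}R_{jb}|$ and $\sum_k|L'_{ak}R'_{kb}|$ are bounded. □

We now make time discrete. A *scheme* is a list $s_1,\dots,s_M$, where $s_m$ is a $C^2$ function of $z_1,\dots,z_{m-1}\in\mathbb R^d$ with $d\times d$ matrix values, bounded along with its first two derivatives. Its *output* is

$$U(z)=\sum_{m=1}^Ms_m(z_1,\dots,z_{m-1})\,z_m.$$

The *law* of the scheme is that of $U$ at independent standard normal arguments. At such arguments, put $\bar s_m=Es_m$ and $Q_m=E(s_ms_m^\top)$. The scheme has *level* $\eta$ if each $Q_m$ is nonsingular and $\bar s_m\bar s_m^\top\succeq(1-\eta)Q_m$. It then has every higher level too.

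**LEMMA 2.4.** *Every law in $\mathcal M_d(\eta)$ is a Wasserstein limit of laws of schemes, each having some level below $\eta$.*

PROOF. With $\bar S_t=ES_t$, condition (1.5) says that

$$\eta\,\bar S_t\bar S_t^\top-(1-\eta)\,E\{(S_t-\bar S_t)(S_t-\bar S_t)^\top\}\tag{2.5}$$

is positive semidefinite. Take a measurable polar decomposition $\bar S_t=P_tR_t$, with $P_t\succeq0$ and $R_t$ orthogonal. Adding $\varepsilon R_t$ to $S_t$ makes (2.5) positive definite, and changes the integral by $O(\varepsilon)$ in $L_2$. So assume (2.5) is positive definite.

Consider processes which are constant on the intervals of a dyadic partition, with values that are smooth, compactly supported functions of the earlier Brownian increments. These are dense among the integrands in $L_2(dt\times dP)$. Choose a sequence of them converging to $S$, and converging in $L_2(P)$ for almost every $t$. The intervals on which an approximant fails to make (2.5) positive definite have total length tending to zero. Replace the approximant by $I$ on those intervals. By uniform integrability, convergence in $L_2$ is preserved.

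The resulting integrals are outputs of schemes satisfying finitely many strict inequalities. These remain true when $\eta$ is lowered slightly. □

**PROPOSITION 2.1.** *Assume (1.2). Fix $a>0$ and finitely many schemes with the same $M$ and the same $Q_1,\dots,Q_M$. Assign one of them to each index $j$, and call its output $U_j$. Suppose that for $j$ in a set $G$ of size $n-o(n)$, we have $a\le h_j\le1-a$ and the scheme of $j$ has level $h_j$.*

*Then for each fixed integer $K\ge1$ there are a random $u=(u_1,\dots,u_n)\in\mathcal E^d$ and random vectors $\zeta_{\cdot j}\in\mathbb R^{Md}$ with these properties:*

(a) *$\limsup n^{-1}\sum_jE\|u_j-\sqrt{h_j}\,U_j(\zeta_{\cdot j})\|^2\le C_0/K$, where $C_0$ does not depend on $K$.*

(b) *$E\|\zeta_{\cdot j}\|^4$ is bounded.*

(c) *If $J$ is nonrandom and $|J|/n$ stays away from zero, the empirical distribution of the $\zeta_{\cdot j}$, $j\in J$, tends to $N(0,I)$ weakly in probability.*

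PROOF. *The construction.* For $j\in G$, let $s_{mj}$ be the $m$th function in the scheme of $j$, and put $\sigma_{mj}=Q_m^{-1/2}s_{mj}$. At standard normal arguments,

$$E(\sigma_{mj}\sigma_{mj}^\top)=I,\qquad \bar\sigma_{mj}\bar\sigma_{mj}^\top\succeq(1-h_j)I.$$

So $\sqrt{1-h_j}\,\bar\sigma_{mj}^{-1}$ has norm at most 1. It is therefore the mean of a random orthogonal matrix $O_{mj}$: replace its singular values by random signs with those means. Take the $O_{mj}$ independent, and write $O$ for the whole collection. Define

$$t_{mj}=\frac1{h_j}\Big(\frac{\sigma_{mj}O_{mj}}{\sqrt{1-h_j}}-I\Big)\quad(j\in G),\qquad t_{mj}=0\quad(j\notin G).$$

At standard normal arguments independent of $O$, we have for $j\in G$

$$Et_{mj}=0,\qquad E(t_{mj}t_{mj}^\top)=h_j^{-2}\Big(\frac1{1-h_j}-1\Big)I=I/v_j.\tag{2.6}$$

Suppose $\zeta_1,\dots,\zeta_{m-1}\in(\mathbb R^d)^n$ have been defined. Let $T$ have blocks $t_{mj}(\zeta_{1j},\dots,\zeta_{m-1,j})$, and put $W_k=(NT)^kN$. Draw a fresh standard normal $\xi\in(\mathbb R^d)^n$, and set

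$$y_m=K^{-1/2}H\sum_{k=0}^{K-1}(TN)^k\xi,\qquad w=K^{-1/2}\sum_{k=0}^{K-1}W_k\xi.$$

Let $\zeta_{mj}=O_{mj}w_j/\sqrt{v_j}$ for $j\in G$, and $\zeta_{mj}=0$ otherwise. After $M$ steps, put $u_j=\sum_mQ_m^{1/2}y_{mj}$. Each $y_m$ lies in $\mathcal E^d$, and hence so does $u$.

Given $O$ and the past, $w$ and $\zeta_m$ are centered normal, with covariances of bounded norm. This proves (b). Let $\Sigma_m$ be the conditional covariance of $\zeta_m$. Since the $O_{mj}$ are orthogonal and $G$ omits $o(n)$ indices,

$$|\Sigma_m-I|_4\le C\sum_{k,l<K}|W_kW_l^\top-\delta_{kl}V|_4+o(1).\tag{2.7}$$

*Comparison with independent coordinates.* Let $Z_1,\dots,Z_M$ be independent standard normal vectors in $(\mathbb R^d)^n$, independent of everything above. Take block $j$ to consist of the variables belonging to point $j$, and regard $O$ as a parameter. We claim that for every tame $\Psi$,

$$E\Psi(O,\zeta_1,\dots,\zeta_m)-E\Psi(O,Z_1,\dots,Z_m)\to0.\tag{2.8}$$

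This is trivial for $m=0$. Assume it for $m-1$. At step $m$, the quantity $|W_kW_l^\top-\delta_{kl}V|_4^4$ is a tame function of the first $m-1$ vectors, by Lemma 2.3(b). At $Z_1,\dots,Z_{m-1}$ its mean tends to zero, by (2.6) and Lemma 2.2. The induction hypothesis then gives, for the actual construction,

$$E|W_kW_l^\top-\delta_{kl}V|_4^4\to0.\tag{2.9}$$

By (2.7), $E|\Sigma_m-I|_4\to0$. Apply Lemma 2.3(a) conditionally on $O$ and the past. It shows that replacing $\zeta_m$ by $Z_m$ changes $E\Psi$ by $o(1)$. Averaging $\Psi$ over $Z_m$ leaves a tame function of the first $m-1$ vectors, to which the induction hypothesis applies. This proves (2.8), and (2.9) at every step.

Let $f$ be smooth with compact support in $\mathbb R^{Md}$, and let $\bar f$ be its standard normal mean. The function $\{|J|^{-1}\sum_{j\in J}f(z_{\cdot j})-\bar f\}^2$ is tame, and its mean at the $Z$'s is $O(1/n)$. So (2.8) gives (c).

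*The increments.* We have $H=N+D$ and $N(TN)^k=W_k$. Also $(TN)^k=TW_{k-1}$ for $k\ge1$. Hence

$$y_m=(I+DT)w+\rho,\qquad\rho=K^{-1/2}D(I-TW_{K-1})\xi.$$

For $j\in G$, the $j$th component of the first term is

$$(I+h_jt_{mj})w_j=\sqrt{h_j}\,\sigma_{mj}\zeta_{mj}.$$

Multiplying by $Q_m^{1/2}$ and summing over $m$ gives $\sqrt{h_j}\,U_j(\zeta_{\cdot j})$. The components outside $G$ contribute $o(1)$ to (a), since $E\|w_j\|^2$ is bounded. Finally,

$$n^{-1}E\|\rho\|^2\le(2/K)\big\{d+E\big(\|T\|^2\,n^{-1}\mathrm{tr}\,W_{K-1}W_{K-1}^\top\big)\big\}.$$

The bound on $\|T\|$ does not depend on $K$. Since $n^{-1}|\mathrm{tr}A|\le d\,|A|_4$, relation (2.9) gives $n^{-1}E\,\mathrm{tr}\,W_{K-1}W_{K-1}^\top\le d+o(1)$. This proves (a). □

PROOF OF THEOREM 1.2. Take a scheme of level $\eta'\in(0,\eta)$ whose law is close to the target, and assign it to every point. By (1.1), Proposition 2.1 applies with $G=\{j:\eta'\le h_j\le(1+\eta)/2\}$.

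The output $U$ is continuous and has linear growth. So (b) and (c) show that the empirical distribution of the $U(\zeta_{\cdot j})$ tends to the law of the scheme, in probability in the Wasserstein metric. By (a), (b) and (1.1),

$$\limsup n^{-1}\sum_jE\|u_j/\sqrt\eta-U(\zeta_{\cdot j})\|^2\le C_0/(\eta K).$$

Every value of $u/\sqrt\eta$ is a projection of the data. Since $K$ is arbitrary, and the law of the scheme is arbitrarily close to the target, the distance from the target to the set of projections tends to zero. □

PROOF OF THEOREM 1.1. We use the martingale of Bass (1983). By the Clark–Ocone formula,

$$g(B_1)=\int_0^1S_t\,dB_t,\qquad S_t=E\{g'(B_1)\mid B_t\}.$$

Here $ES_t=Eg'(Z)$ and $ES_t^2\le Eg'(Z)^2$. So (1.3) implies (1.5), and Theorem 1.2 applies. Sharpness is proved in Section 4. □

PROOF OF THEOREM 1.3. Approximate each $F_l$ by a scheme of level below $\eta_l$, rescaled so that $\sum_mQ_m=1$. Each scheme then divides $[0,1]$ into consecutive intervals of lengths $Q_m$. Let $q_1,q_2,\dots$ be the lengths in the common refinement of these partitions.

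In each scheme, substitute $z_m=\sum_i\sqrt{q_i/Q_m}\,z_i'$, the sum being over the pieces of the $m$th interval. The result is a scheme with the same law and level, whose $i$th function has second moment $q_i$. Proposition 2.1 now applies to these schemes together. On $G$ the leverages are bounded below, so we may divide by $\sqrt{h_j}$ in (a). Conclude as for Theorem 1.2, using (c) with $J=J_l$. □

**3. Examples where the conditions hold.** The first example has no randomness.

EXAMPLE 3.1. *Trigonometric data.* Let $n$ be odd, and let $\Lambda=-\Lambda$ be a set of $p$ nonzero residues modulo $n$. Let the coordinates of $x_j$ be $\cos(2\pi lj/n)$ and $\sin(2\pi lj/n)$, one pair for each pair $\pm l$ in $\Lambda$. The projections are the real trigonometric polynomials with frequencies in $\Lambda$, and

$$h_{jk}=n^{-1}\sum_{l\in\Lambda}e^{2\pi il(j-k)/n}.$$

The conditions hold if $p/n\to\eta$ and these sums tend to zero uniformly for $j\ne k$.

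For instance, let $q\equiv1\pmod4$ be prime, let $m$ be odd, and put $n=qm$. Let $\Lambda$ consist of the numbers $bm+r$, where $b$ is a nonzero square modulo $q$ and $|r|<m/2$. The sum above factors into a sum over $b$ and a sum over $r$. If $q$ does not divide $j-k$, the first has modulus at most $(\sqrt q+1)/2$, by Gauss. If $q$ divides $j-k\ne0$, the second vanishes. So $|h_{jk}|\le q^{-1/2}$ for $j\ne k$. The conditions hold with $\eta=1/2$ whenever $q\to\infty$, however slowly compared with $n$.

EXAMPLE 3.2. *Samples.* Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in $\mathbb R^p$, with $p/n\to\eta$. Suppose that

$$(X^\top AX-\mathrm{tr}A)/p\to0\quad\text{in probability},\tag{3.1}$$

uniformly over nonrandom $A$ with $0\preceq A\preceq I$. This condition is familiar from the Marchenko–Pastur theorem; see Yaskov (2016). It holds if the coordinates are independent with a fixed common law of mean 0 and variance 1. Under (3.1), the centered sample satisfies (1.1) and (1.2) in probability. By passing to subsequences, the theorems hold in probability too.

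PROOF. Centering changes $H$ by a matrix of Frobenius norm at most 2, so we work with the uncentered hat matrix. Fix $\lambda>0$. Put $R=(\sum_jX_jX_j^\top+\lambda nI)^{-1}$, $\tau=\mathrm{tr}R$ and $\ell_j=X_j^\top RX_j$. Then $\ell_j\le h_j$.

Let $R_j$ be defined like $R$, without $X_j$. We have $\ell_j=b_j/(1+b_j)$ with $b_j=X_j^\top R_jX_j$. Both $\|R_j\|$ and $|\mathrm{tr}R_j-\tau|$ are at most $1/(\lambda n)$. So (3.1) gives $\ell_j-\tau/(1+\tau)\to0$ in mean. Averaging over $j$,

$$\tau/(1+\tau)=\eta-\lambda\tau+o_P(1).$$

Thus $\tau\le\eta/(1-\eta)+o_P(1)$, and $h_1\ge\eta-\lambda\eta/(1-\eta)-o_P(1)$. Since $\lambda$ is arbitrary and $Eh_1\le p/n$, we get $h_1\to\eta$ in probability. This gives (1.1).

For (1.2), fix $\varepsilon<1-\eta$, and delete $\lceil\varepsilon n\rceil$ of the points $X_2,\dots,X_n$ at random. By the first part, the new leverage $h_1'$ tends to $\eta/(1-\varepsilon)<\eta+\varepsilon$.

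The leverage of the first point is the maximum of $u_1^2/\|u\|^2$ over $u\in\mathcal E$. Test this after deletion with the remaining coordinates of $He_1$. If $h_1>0$ and point $k$ is deleted, we find

$$h_1'\ge h_1^2/(h_1-h_{1k}^2)\ge h_1+h_{1k}^2.$$

Given the sample, the index $k\ne1$ which maximizes $|h_{1k}|$ is deleted with probability at least $\varepsilon$. Hence

$$\varepsilon\,P\{\max_{k\ne1}h_{1k}^2>2\varepsilon\}\le P\{h_1'-h_1>2\varepsilon\}\to0.\qquad\square$$

**4. Examples of laws that do not appear.** The first result is related to the information dimension bound of Montanari and Zhou (2022). A direct proof is short.

**PROPOSITION 4.1.** *Let $X_1,\dots,X_n$ be independent $N(0,I_p)$, with $p/n\to\eta<\beta<1$. There is an $\varepsilon>0$ such that, with probability tending to one, no standardized projection puts mass $\beta$ or more in an interval of length $\varepsilon$.*

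PROOF. With probability tending to one, $\sum_j(\gamma\cdot X_j)^2\le9n$ for all unit vectors $\gamma$. On this event, suppose the conclusion fails for a unit vector $\gamma$. Then $\beta n$ of the numbers $\gamma\cdot X_j$ lie within $3\varepsilon$ of some $c$ with $|c|\le3/\sqrt\beta$.

Move $\gamma$ and $c$ to the nearest points $\gamma'$ and $c'$ of $\varepsilon$-nets. There are at most $(C/\varepsilon)^{p+1}$ such pairs. Fix $\beta'\in(\eta,\beta)$ and put $L=3/\sqrt{\beta-\beta'}$. At most $(\beta-\beta')n$ indices have $|(\gamma-\gamma')\cdot X_j|>L\varepsilon$. So $|\gamma'\cdot X_j-c'|\le(L+4)\varepsilon$ for at least $\beta'n$ indices. The chance of this for some pair is at most

$$(C/\varepsilon)^{p+1}\,2^n\,\{(L+4)\varepsilon\}^{\beta'n},$$

which tends to zero if $\varepsilon$ is small. □

To finish Theorem 1.1, let $\eta<\eta^*<1$ and choose $b$ with $P\{|Z|\le b\}=\eta^*$. Let $g$ be a standardized multiple of $\mathrm{sign}(z)(|z|-b)_+$. Then (1.3) holds with $\eta^*$ in place of $\eta$, and $g(Z)$ has an atom of mass $\eta^*$. Take $\beta\in(\eta,\eta^*)$. By Example 3.2 and Proposition 4.1, some sequence of realized normal samples satisfies (1.1) and (1.2), while this law does not appear in it.

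We turn to the role of (1.2). Kurtosis means the fourth standardized moment.

**PROPOSITION 4.2.** *Consider sphered data with $\|x_j\|^2=p$ for all $j$.*

(a) *Some projection has kurtosis at most $3-2p/(3n)$.*

(b) *Let $q=4^s$ with $s\ge1$, and $\eta=1/(q+2)$. There is a sequence of such data sets, with $p/n=\eta$ and all but $O(n)$ pairs exactly orthogonal, in which every projection has kurtosis at least $3-6\eta$. So does every nondegenerate law of bounded support which appears.*

PROOF. (a) We use the basis of Dvoretzky and Rogers (1950). Put $\hat x_j=x_j/\sqrt p$. Given orthonormal $f_1,\dots,f_{i-1}$, the mean squared distance of the $\hat x_j$ from their span is $1-(i-1)/p$. So there are a unit vector $f_i$ orthogonal to them and an index $j$ with $(f_i\cdot\hat x_j)^2\ge1-(i-1)/p$. It follows that $\sum_{i,j}(f_i\cdot\hat x_j)^4\ge p/3$.

Take $\gamma=p^{-1/2}\sum_i\pm f_i$ with independent fair signs. The projection has variance 1, and its expected fourth moment is $3-(2/n)\sum_{i,j}(f_i\cdot\hat x_j)^4$.

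(b) In $\mathbb R^q$ there are $q/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm q^{-1/2}$ (Cameron and Seidel, 1973). With their negatives they form $q(q+2)$ unit vectors $y$. The average of $(y\cdot y')^4$ is $3/\{q(q+2)\}$, the same as for the uniform law on the sphere. Expanding the squared distance between the two fourth moment tensors shows that they are equal. So the projection of these vectors in any direction has fourth moment $3q/(q+2)=3-6\eta$ times its squared second moment.

Place copies of this configuration in $p/q$ orthogonal subspaces, and multiply by $\sqrt p$. By Jensen's inequality, the moments of a projection over any collection of copies satisfy $m_4\ge(3-6\eta)m_2^2$. If a law on $[-c,c]$ appears, discard the $o(n)$ copies with a value outside $[-c-1,c+1]$, and pass to the limit. □

For $q=4$ we have $\eta=1/6$, and the bound in (b) is 2. The uniform law has kurtosis $9/5$, so it does not appear, although it satisfies (1.3).

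For small $\eta$ even the order of magnitude changes. At equality in (1.4), $a^2=\sqrt{2\eta}+O(\eta)$. Expanding $\Phi(az)$ in powers of $a$ shows that its kurtosis is $3-4a^2+O(a^4)$. Thus (1.1) and (1.2) force a bounded law whose kurtosis falls below 3 by order $\sqrt\eta$. In the examples of (b), the deficit is at most $6\eta$.

**5. Final remarks.** The proof is a randomized algorithm. For a given target and accuracy, it uses a bounded number of multiplications by $H$, each of which is a least squares fit. We have not sought useful rates, and the theorems make no numerical claim about 50 points in 10 dimensions.

For standard normal samples, Montanari and Zhou (2022) show that every limit of projections along unit vectors lies within Wasserstein distance $\sqrt\eta$ of $N(0,1)$. For increasing standardized $g$, this requires $E\{b+cg(Z)-Z\}^2\le\eta$ for some $b$ and some $c\ge0$. Since $E\{Zg(Z)\}=Eg'(Z)$, it follows that

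$$\{Eg'(Z)\}^2\ge(1-\eta)\,E\{g(Z)^2\}.$$

This necessary condition differs from the sufficient condition (1.3) only in having $g$ for $g'$ on the right.

Section 4 shows that the constant in (1.3), and hence in (1.5), cannot be improved. It does not identify all the laws which appear in every sequence satisfying (1.1) and (1.2). We do not know whether any such law lies outside the closure of $\mathcal M_d(\eta)$.
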